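# Data Processing for Conditional Flow Matching: Sharp Calibration and Frozen Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer guarantees for conditional flow matching rest on a calibration assumption: a representation that loses little source velocity information should lose little target velocity information. We derive calibration from a data processing inequality for the flow-matching loss with a Gaussian base. Every Markov kernel that is $L$-Lipschitz in the Wasserstein-1 distance increases the flow-matching divergence between two laws by a factor of at most $CL\sqrt k$. Here $C$ is universal and $k$ is the doubling dimension of the input support. The two laws and the output dimension are arbitrary. The factor $\sqrt k$ is optimal, and we characterize the weightings of noise levels for which such an inequality holds. The usual uniform time weighting is the extreme admissible case. Calibration follows for all representations at once. We also show that a frozen source field can be transferred through an unknown Lipschitz kernel. The target risk is linear in the source risk, plus a term that is minimax optimal up to logarithms and independent of the context space. No regularity of densities or velocity fields is assumed.

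## 1 Introduction

A conditional generative model trained on a large source sample supplies a representation $h(Z)$ of the context. Reusing it is justified when it retains the information needed by the target task. Source training, however, only controls the information lost about the source response.

Huang and Huang (2026) formalize this issue for flow matching (Lipman et al., 2023). They define the deficiency $\mathcal D_j(h)$ as the velocity risk that task $j$ incurs when $Z$ is replaced by $h(Z)$. Their frozen-transfer theorem assumes

$$
\mathcal D_t(h)\le\kappa\,\mathcal D_s(h)+\Delta^2. \tag{1.1}
$$

This inequality carries the source guarantee to the target. It concerns the velocities induced by a fitted encoder, so it is hard to check from a description of the two tasks.

The question is nontrivial even when the target response is a Lipschitz function $f$ of the source response. Flow matching compares laws after adding Gaussian noise, and a noisy copy of $f(X)$ generally cannot be simulated from a noisy copy of $X$. No comparison holds at a single noise level. For example, let $P=\delta_0$ and let $Q$ be uniform on $\{-1,1\}$. After noise of large variance $\sigma^2$ is added, their relative entropy has order $\sigma^{-4}$. If $f(x)=|x|$ is applied first, it has order $\sigma^{-2}$.

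We prove that a comparison does hold after integration over noise levels with the weights that flow matching uses. It extends to random links between the tasks, including discrete labels and mixture responses.

### 1.1 Main contributions

1. **A data processing inequality.** A Wasserstein-Lipschitz kernel multiplies the flow-matching divergence by at most $CL\sqrt k$, for every pair of laws (Theorem 1).

2. **Matching obstructions.** The factor $\sqrt k$ cannot be improved. For deterministic links, the Lipschitz condition is necessary. A weighted loss has the same property exactly when its time weight is nondecreasing up to a constant (Theorem 2).

3. **Calibration from a relation between the tasks.** We prove (1.1) for every measurable representation, with $\kappa$ and $\Delta$ determined by the two data laws (Theorem 3).

4. **End-to-end frozen transfer.** From a fitted source field and $n$ target observations, we construct a target generator without knowing the link. Up to logarithms, its additional risk is $n^{-1/(d_s+d_t)}$, where $d_s,d_t$ are the response dimensions. This exponent is optimal (Theorem 4).

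### 1.2 Related literature

**Transfer through representations.** Inequality (1.1) is analogous to the task diversity condition of Tripuraneni et al. (2020). Xu and Tewari (2021) show that diversity can be difficult to obtain with nonlinear heads. Tian and Shen (2024) and Huang and Huang (2026) study shared representations for generative models. Lee et al. (2021) use conditional independence to justify reconstruction-based pretraining, and Oko et al. (2025) use approximate sufficiency for contrastive pretraining. Our result compares two flow-matching deficiencies directly.

**Gaussian smoothing and information.** The information form of the loss in Lemma 2.1 is known; see Guo et al. (2005), Verdú (2010), and Kingma and Gao (2023). The closest inequality we know is due to Aishwarya and Li (2025): a contraction cannot increase the entropy of a random vector observed in Gaussian noise. This gives calibration with constant one when the link is a contraction, the context determines the response, and the context laws agree. Theorem 2 shows that no dimension-free constant survives for general conditional laws.

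**From velocity error to generation error.** Wasserstein bounds for fitted flows commonly use Lipschitz control of the velocity (Benton et al., 2024). Oko et al. (2023) obtain Wasserstein-1 bounds for diffusions by summing errors over noise scales. Corollary 3.1 is a bound of the latter type.

**Tools.** We use the stopping-time decomposition from the theory of martingale Hardy spaces (Weisz, 1994) and the integral relation between relative entropy and chi-squared divergence (Nishiyama and Sason, 2020). The estimator combines progressive mixtures (Juditsky et al., 2008), moment matching (Ghosal and van der Vaart, 2001), and de Finetti's principle that an incoherent forecast is dominated by a coherent one (Predd et al., 2009).

Section 2 gives the model, Section 3 the population results, and Section 4 the estimator. The appendices contain all proofs.

## 2 Model and notation

### 2.1 The flow-matching loss

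Let $X\sim P$, let $G$ be an independent standard Gaussian vector, and put

$$
S_\tau=(1-\tau)G+\tau X,\qquad v^P(y,\tau)=\mathbb E(X-G\mid S_\tau=y).
$$

For compactly supported $P$, the ODE with velocity $v^P$ transports the Gaussian law to $P$. The loss of a field $F$ at a response $x$, its minimal expectation, and the excess risk are

$$
\ell(F,x)=\int_0^1\mathbb E\|F((1-\tau)G+\tau x,\tau)-(x-G)\|^2d\tau,
$$

$$
\mathsf H(P)=\int\ell(v^P,x)P(dx),\qquad 
\mathcal E_P(F)=\int\ell(F,x)P(dx)-\mathsf H(P).
$$

Thus $\mathcal E_P(F)=\int_0^1\mathbb E\|(F-v^P)(S_\tau,\tau)\|^2d\tau$.

Write $\varphi_\sigma$ for the density of $N(0,\sigma^2I)$ and $P_\sigma=P*\varphi_\sigma$. For arbitrary laws and $0<R\le\infty$, define

$$
\mathsf J_R(P\|Q)=\int_0^R\mathrm{KL}(P_\sigma\|Q_\sigma)\,d\sigma,\qquad \mathsf J=\mathsf J_\infty .
$$

**Lemma 2.1 (Information form).** *For compactly supported $P,Q$, we have $\mathcal E_P(v^Q)=\mathsf J(P\|Q)$.*

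*Proof.* Appendix A.

We call $\mathsf J$ the flow-matching divergence. We abbreviate $\ell(v^Q,x)$ to $\ell(Q,x)$. Taking $P=\delta_x$ gives

$$
\ell(Q,x)=\int_0^\infty\ell_\sigma(Q,x)\,d\sigma,\qquad 
\ell_\sigma(Q,x)=\mathrm{KL}\{\varphi_\sigma(\cdot-x)\|Q_\sigma\}.
$$

For a set $I$ of noise levels, put $\ell_I=\int_I\ell_\sigma\,d\sigma$.

### 2.2 Representation deficiency

Task $j\in\{s,t\}$ has a context law $\pi_j$ on a common standard Borel space and conditional response laws $P_{j,z}$ on $[0,1]^{d_j}$. A conditional field has excess risk

$$
\mathcal E_j(F)=\int\mathcal E_{P_{j,z}}\{F(\cdot,z,\cdot)\}\,\pi_j(dz).
$$

For a measurable representation $h$, let $H=h(Z)$ and let $\bar P_{j,H}$ be the conditional law of $X_j$ given $H$. The deficiency $\mathcal D_j(h)$ is the smallest excess risk among fields that use the context only through $H$. By Lemma 2.1,

$$
\begin{aligned}
\mathcal D_j(h)&=\mathbb E\,\mathsf J(P_{j,Z}\|\bar P_{j,H})
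=\mathbb E\,\mathsf H(\bar P_{j,H})-\mathbb E\,\mathsf H(P_{j,Z})\\
&=\int_0^\infty I(X_j+\sigma G;Z\mid H)\,d\sigma ,
\end{aligned} \tag{2.1}
$$

where $I(\cdot\,;\cdot\mid\cdot)$ is conditional mutual information.

### 2.3 Lipschitz links

An *$L$-Lipschitz link* from $\mathcal X\subset\mathbb R^d$ to $\mathbb R^m$ is a Markov kernel $K$, with finite first moments, such that

$$
W_1(K_x,K_{x'})\le L\|x-x'\|.
$$

Write $KP=\int K_xP(dx)$. Examples include Lipschitz maps, random maps with integrable Lipschitz constant, and finitely many labels with Lipschitz probabilities.

A set $\mathcal X$ has doubling dimension at most $k$ if every ball in $\mathcal X$ is covered by $2^k$ balls of half the radius. We always take $k\ge1$. Every subset of $\mathbb R^d$ has doubling dimension $O(d)$.

Constants $c,C$ are universal. Constants $c',C'$ depend only on $d_s,d_t$. All may change between displays.

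## 3 Theoretical guarantees

### 3.1 The data processing inequality

**Theorem 1 (Data processing for flow matching).** *Let $\mathcal X\subset\mathbb R^d$ be closed with doubling dimension at most $k$. Let $K$ be an $L$-Lipschitz link from $\mathcal X$ to $\mathbb R^m$, with $L>0$, and put $a=L\sqrt k$. For all laws $P,Q$ on $\mathcal X$ and all $0<R\le\infty$,*

$$
\mathsf J_{aR}(KP\|KQ)\le Ca\,\mathsf J_R(P\|Q).
$$

*In particular,*

$$
\mathsf J(KP\|KQ)\le CL\sqrt k\;\mathsf J(P\|Q). \tag{3.1}
$$

*Proof.* Appendix B.

The proof follows a likelihood ratio as the noise decreases, and stops it whenever its deviation doubles. Each stopped increment is a bounded rearrangement of mass over a distance set by the stopping level. A Lipschitz link preserves boundedness and multiplies the mean distance by at most $L$. The images of different increments are almost orthogonal, which avoids a logarithmic loss.

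**Corollary 3.1 (Endpoint error).** *If $\mathcal X$ also has diameter at most $D$, then*

$$
W_1^2(P,Q)\le CD\sqrt k\;\mathsf J(P\|Q).
$$

*Proof.* Appendix B.

### 3.2 Sharpness and the choice of time weight

Let $w$ be a nonzero measure on $(0,\infty)$ with $\int\min(1,\sigma^{-2})\,w(d\sigma)<\infty$. Put $\Omega(r)=w((0,r])$ and

$$
\mathsf J^w(P\|Q)=\int\mathrm{KL}(P_\sigma\|Q_\sigma)\,w(d\sigma).
$$

By Appendix A, this is the excess flow-matching risk with time weight

$$
\omega(\tau)=\Omega(\sigma)/\sigma,\qquad \sigma=(1-\tau)/\tau. \tag{3.2}
$$

**Theorem 2 (Sharpness).**

1. *For every $d$, there are distinct finitely supported laws $P_+,P_-$ on $\mathbb R^d$, with average $Q$, and a 1-Lipschitz map $f:\mathbb R^d\to\mathbb R$ such that*
$$
\sum_\pm\mathsf J(f_\#P_\pm\|f_\#Q)\ge c\sqrt d\sum_\pm\mathsf J(P_\pm\|Q).
$$

2. *If a map $f$ satisfies $\mathsf J(f_\#P\|f_\#Q)\le\kappa\,\mathsf J(P\|Q)$ for all $P,Q$, then $f$ is $\kappa$-Lipschitz.*

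3. *Fix $d$. There is a finite $\kappa$ with $\mathsf J^w(KP\|KQ)\le\kappa\,\mathsf J^w(P\|Q)$ for all laws on $\mathbb R^d$ and all 1-Lipschitz links if and only if, for some finite $A$,*
$$
\omega(\tau)\le A\,\omega(\tau')\qquad\text{whenever }0<\tau\le\tau'<1. \tag{3.3}
$$

*Proof.* Appendix C.

The uniform weight lies on the boundary of (3.3). The inequality fails for $\omega(\tau)=(1-\tau)^\alpha$ with any $\alpha>0$. It also fails when a terminal time interval is omitted.

### 3.3 Source-to-target calibration

For a link $K$ with values in $[0,1]^{d_t}$, define its discrepancy by

$$
\delta(K)=\int W_1(P_{t,z},KP_{s,z})\,\pi_t(dz).
$$

This compares conditional laws and requires no paired source and target responses.

**Theorem 3 (Calibration for every representation).** *Suppose $\pi_t\le\Gamma\pi_s$. Let the source responses lie in a closed set $\mathcal X$ of doubling dimension at most $k$ and diameter at most $D$.*

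1. *For every $L$-Lipschitz link $K$ from $\mathcal X$ to $[0,1]^{d_t}$ and every $h$,*
$$
\mathcal D_t(h)\le C\,\Gamma L\sqrt k\;\mathcal D_s(h)+C'\delta(K)\log^2\{e+1/\delta(K)\}.
$$
*The last term is zero when $\delta(K)=0$.*

2. *If $\mathsf J(P_{t,z}\|P_{t,z'})\le L_1^2\,W_1^2(P_{s,z},P_{s,z'})$ for all $z,z'$, then for every $h$,*
$$
\mathcal D_t(h)\le C\,\Gamma L_1^2D\sqrt k\;\mathcal D_s(h).
$$

*Proof.* Appendix D.

A source fit $F_s$ built on $h$ satisfies $\mathcal D_s(h)\le\mathcal E_s(F_s)$. Its risk therefore bounds the target deficiency, with no exceptional set of encoders. The factor $\sqrt k$ in part 1 is optimal: rescale Theorem 2(1), and use a binary context and constant $h$. Part 2 allows the target law to depend nonlinearly on the source law.

These results concern the Gaussian base used in the experiments of Huang and Huang (2026). Their rate theorems assume a bounded base, for which we make no claim.

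## 4 Frozen estimation with an unknown link

A fitted field need not be the velocity of any probability law. It can nevertheless be replaced by one without increasing its loss on any response.

**Proposition 4.1 (Replacing a field by a law).** *Let $F_s(y,z,\tau)$ be Borel, with $\|F_s(y,z,\tau)\|\le C_z(1+\|y\|)$ for some finite $C_z$. There is a kernel $Q_z$ on $[0,1]^{d_s}$, depending only on $F_s$, such that*

$$
\ell(Q_z,x)\le\ell\{F_s(\cdot,z,\cdot),x\}\qquad\text{for all }z\text{ and all }x\in[0,1]^{d_s}.
$$

*Consequently $\int\mathsf J(P_{s,z}\|Q_z)\,\pi_s(dz)\le\mathcal E_s(F_s)$ for every source law.*

*Proof.* Appendix E.

**Theorem 4 (End-to-end frozen transfer).** *Fix $F_s$ as in Proposition 4.1. From $F_s$ and $n\ge2$ independent target observations, one can construct a generator $\widehat Q_z$, with velocity $\widehat F(\cdot,z,\cdot)=v^{\widehat Q_z}$, that has the following property. If $\pi_t\le\Gamma\pi_s$, then for every $L$-Lipschitz link $K$ from $[0,1]^{d_s}$ to $[0,1]^{d_t}$,*

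$$
\mathbb E\,\mathcal E_t(\widehat F)\le C'\Big[\Gamma L\,\mathcal E_s(F_s)+\big\{\delta(K)+(1+L)n^{-1/(d_s+d_t)}\big\}\log^{d_t+2}(en)\Big]. \tag{4.1}
$$

*The same bound holds for $\mathbb E\int W_1^2(\widehat Q_z,P_{t,z})\,\pi_t(dz)$. The construction does not use $K$, $L$, $\Gamma$, or $\delta(K)$.*

*Conversely, there is a source law for which every estimator, even one that knows this law, satisfies*

$$
\sup_K\mathbb E\,\mathcal E_t(\widehat F)\ge c'n^{-1/(d_s+d_t)}. \tag{4.2}
$$

*The supremum is over 1-Lipschitz links, with $\pi_t=\pi_s$ and $P_{t,z}=KP_{s,z}$.*

*Proof.* Appendix E.

The conditional laws may depend on the context in an arbitrary measurable way. If $F_s$ uses the context through an encoder, the construction can be run on the encoded context. It then fits a target head on the frozen representation. The estimator uses large finite dictionaries, and we do not claim computational efficiency.

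## Appendix A. The information form of the loss

*Proof of Lemma 2.1.* Let $\xi_\gamma=\gamma X+B_\gamma$, where $X\sim P$ and $B$ is an independent Brownian motion. Put

$$
\Lambda^Q_\gamma=\int\exp(x^\top\xi_\gamma-\gamma\|x\|^2/2)\,Q(dx),
$$

and let $m^Q_\gamma$ be the posterior mean under the prior $Q$. Itô's formula gives

$$
d\log\Lambda^Q_\gamma=(m^Q_\gamma)^\top d\xi_\gamma-\tfrac12\|m^Q_\gamma\|^2d\gamma .
$$

The posterior means are bounded, and $\mathbb E(X\mid\xi_\gamma)=m^P_\gamma$. Take expectations and subtract the formula for $Q$ from that for $P$. With $e(\gamma)=\mathbb E\|m^P_\gamma-m^Q_\gamma\|^2$, this yields

$$
\mathrm{KL}(P_\sigma\|Q_\sigma)=\frac12\int_0^{\sigma^{-2}}e(\gamma)\,d\gamma .
$$

Hence $\mathsf J^w(P\|Q)=\frac12\int_0^\infty e(\gamma)\Omega(\gamma^{-1/2})\,d\gamma$. At $\gamma=\tau^2/(1-\tau)^2$, the mean squared velocity difference is $e(\gamma)/(1-\tau)^2$. Also $d\tau/(1-\tau)^2=d\gamma/(2\sqrt\gamma)$. This proves (3.2), and $\Omega(\sigma)=\sigma$ gives the lemma. ∎

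## Appendix B. Proof of the data processing inequality

### B.1 Two Gaussian estimates

Let $B$ be a standard Brownian motion in $\mathbb R^d$. For $x\in\mathcal X$ and $r>0$, define

$$
\rho_r(x)=\sup\big\{\|x'-x\|:\ x'\in\mathcal X,\ \|x'-x-B_{\sigma^2}\|\le\|B_{\sigma^2}\|\text{ for some }0\le\sigma\le r\big\}.
$$

This is the largest distance to a point that explains a noisy observation of $x$ at least as well as $x$ does.

**Lemma B.1 (Radius of competing points).** *There are jointly measurable random variables $\Theta_r(x)\ge1$ such that*

$$
\mathbb E\,\Theta_r(x)^2\le C,\qquad \rho_r(x)\le Cr\sqrt k\sqrt{1+\log\Theta_r(x)} .
$$

*Proof.* For $b>0$, put

$$
g_b(y)=\sup\{y^\top(x'-x):x'\in\mathcal X,\ \|x'-x\|\le b\}.
$$

This function is convex and $b$-Lipschitz. Its index set has covering number at most $(2/\varepsilon)^k$ at radius $\varepsilon b$, for $0<\varepsilon\le1$. Dudley's entropy bound gives $\mathbb Eg_b(B_{r^2})\le C_0br\sqrt k$, with $C_0\ge1$.

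Gaussian concentration bounds the moment generating function of $g_b(B_{r^2})$; see Boucheron et al. (2013) for both inequalities. Since $e^{\lambda g_b(B_u)}$ is a submartingale for $\lambda>0$, Doob's inequality gives

$$
\mathbb P\Big\{\sup_{u\le r^2}g_b(B_u)\ge br(C_0\sqrt k+t)\Big\}\le e^{-t^2/2}.
$$

Suppose $\rho_r(x)>tr$. For some $i\ge0$, a competing point satisfies $b_i/2<\|x'-x\|\le b_i$, where $b_i=2^{i+1}tr$. Its defining inequality implies

$$
B_{\sigma^2}^\top(x'-x)\ge\|x'-x\|^2/2\ge b_ir\,2^it/4 .
$$

For $t\ge8C_0\sqrt k$, it follows that

$$
\mathbb P\{\rho_r(x)>tr\}\le\sum_{i\ge0}e^{-4^it^2/128}\le Ce^{-t^2/128}.
$$

Take $\Theta_r(x)=\exp\{(\rho_r(x)/r-8C_0\sqrt k)_+^2/512\}$. ∎

**Lemma B.2 (Two points with unequal weights).** *For $v,v'\in\mathbb R^m$ and $\theta,\theta'\ge1$,*

$$
\int_0^\infty\!\!\int\frac{|\varphi_\eta(y-v)-\varphi_\eta(y-v')|^{3/2}}{\{\theta\varphi_\eta(y-v)+\theta'\varphi_\eta(y-v')\}^{1/2}}\,dy\,d\eta
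\le\frac{C\|v-v'\|}{\sqrt{1+\log\max(\theta,\theta')}}.
$$

*Proof.* Assume $\theta\ge\theta'$ and $r=\|v-v'\|>0$. Let $g(\eta)$ be the inner integral. The sum inside the braces dominates the absolute difference of the densities, so $g\le2$.

Now keep only the first term in the denominator. The two Gaussian laws have chi-squared divergence $e^{r^2/\eta^2}-1$, so Jensen's inequality gives

$$
g(\eta)\le\theta^{-1/2}(e^{r^2/\eta^2}-1)^{3/4}.
$$

Put $\eta_0=r/\sqrt{1+\frac12\log\theta}$. For $\eta\ge\eta_0$, the inequality $e^u-1\le ue^u$ gives $g(\eta)\le C\theta^{-1/8}(r/\eta)^{3/2}$. Therefore

$$
\int_0^\infty g(\eta)\,d\eta\le2\eta_0+C\theta^{-1/8}(1+\tfrac12\log\theta)^{3/4}\eta_0\le C\eta_0 .\qquad∎
$$

### B.2 One stopped increment

Fix $R<\infty$. Let $X$ have an arbitrary law on $\mathcal X$, independent of $B$. Put

$$
Y_\sigma=X+B_{\sigma^2},\qquad 0\le\sigma\le R,
$$

and let $\mathcal G_\sigma$ be generated by $(Y_r)_{\sigma\le r\le R}$. These sigma-fields increase as $\sigma$ decreases. A *stopping level* is a stopping time for this filtration.

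Given the path $Y$, draw $V\sim K_X$. Let $V_\eta=V+\eta G'$ with an independent standard Gaussian vector $G'$, and let $q_\eta$ be the density of $V_\eta$.

**Lemma B.3 (Image of a stopped increment).** *Let $T$ be a stopping level. Let $A$ be a function of the path with $|A|\le1$ and $\mathbb E(A\mid\mathcal G_T)=0$. Then*

$$
\int_0^\infty\mathbb E\,|\mathbb E(A\mid V_\eta)|^{3/2}\,d\eta\le CL\sqrt k\;\mathbb ET .
$$

*Proof.*

**Step 1: Control the noise at the stopping level.** Put $\bar T=\mathbb E(T\mid X)$. When $\bar T>0$, let $\widetilde T$ be the smallest number $2^i\bar T$, with integer $i\ge0$, that is at least $T$. Set $\theta=\Theta_{\widetilde T}(X)$ and $\rho=\rho_{\widetilde T}(X)$. When $\bar T=0$, we have $T=0$ almost surely, and we set $\widetilde T=\rho=0$ and $\theta=1$.

We have $\widetilde T\le\bar T+2T$. On $\{\bar T>0\}$, Markov's inequality gives $\mathbb P(\widetilde T=2^i\bar T\mid X)\le2^{1-i}$. Given $X$, each number $2^i\bar T$ is deterministic and $B$ is a Brownian motion. Lemma B.1 and the Cauchy–Schwarz inequality therefore yield

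$$
\mathbb E(\theta\mid X)\le C\sum_{i\ge0}2^{-i/2}\le C,\qquad
\mathbb E\frac{\rho}{\sqrt{1+\log\theta}}\le C\sqrt k\;\mathbb ET. \tag{B.1}
$$

**Step 2: Resample the path.** Let $Y'$ be a conditionally independent copy of $Y$ given $(T,Y_T)$. Mark its associated variables by primes. Both $X$ and $X'$ lie in $\mathcal X$, and both paths pass through $Y_T$ at level $T$. Whichever of $X,X'$ is closer to $Y_T$ is a competing point for the other. Thus

$$
\|X-X'\|\le\max(\rho,\rho'). \tag{B.2}
$$

Given both paths, draw $(V,V')$ from an optimal $W_1$ coupling of $K_X$ and $K_{X'}$. Such couplings can be chosen measurably (Villani, 2009, Corollary 5.22).

Conditional independence and $\mathbb E(A\mid T,Y_T)=0$ give $\mathbb E\{A\varphi_\eta(y-V')\}=0$. Writing $U_\eta(y)=\mathbb E(A\mid V_\eta=y)$, we obtain

$$
U_\eta(y)q_\eta(y)=\mathbb E\big[A\{\varphi_\eta(y-V)-\varphi_\eta(y-V')\}\big].
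$$

**Step 3: Reduce to two points.** Put

$$
\alpha=|\varphi_\eta(y-V)-\varphi_\eta(y-V')|,\qquad 
\beta=\theta\varphi_\eta(y-V)+\theta'\varphi_\eta(y-V').
$$

Given both paths, $V$ has law $K_X$ and $V'$ has law $K_{X'}$. The first bound in (B.1) therefore gives $\mathbb E\beta\le Cq_\eta(y)$. By Hölder's inequality,

$$
|U_\eta(y)|^{3/2}q_\eta(y)\le\frac{(\mathbb E\alpha)^{3/2}}{q_\eta(y)^{1/2}}\le C\,\mathbb E\frac{\alpha^{3/2}}{\beta^{1/2}}.
$$

Integrate over $y$ and $\eta$, and apply Lemma B.2. The result is at most

$$
C\,\mathbb E\frac{\|V-V'\|}{\sqrt{1+\log\max(\theta,\theta')}}
\le CL\,\mathbb E\frac{\|X-X'\|}{\sqrt{1+\log\max(\theta,\theta')}} .
$$

Equation (B.2) and the second bound in (B.1) complete the proof. ∎

### B.3 Summing the increments

**Proposition B.4 (Quadratic form of Theorem 1).** *For every bounded measurable $u$, with $a=L\sqrt k$,*

$$
\int_0^{aR}\mathbb E\,|\mathbb E\{u(X)\mid V_\eta\}|^2d\eta\le Ca\int_0^R\mathbb E\,|\mathbb E\{u(X)\mid Y_\sigma\}|^2d\sigma .
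$$

*Proof.*

**Step 1: Stop at dyadic heights.** Let $M_\sigma=\mathbb E\{u(X)\mid\mathcal G_\sigma\}$. By the Markov property, $M_\sigma=\mathbb E\{u(X)\mid Y_\sigma\}$. Bayes' formula makes this process continuous for $\sigma>0$. Martingale convergence gives continuity at zero, where $M_0=u(X)$.

Put $N_\sigma=M_\sigma-M_R$. For $j\in\mathbb Z$, define

$$
T_j=\sup\{\sigma\in[0,R]:|N_\sigma|\ge2^j\},\qquad A_j=N_{T_{j+1}}-N_{T_j},
$$

with $\sup\emptyset=0$. Continuity gives $|N_{T_j}|\le2^j$, and boundedness gives $T_j=0$ for large $j$. Hence

$$
u(X)=M_R+\sum_jA_j,\qquad |A_j|\le3\cdot2^j .
$$

Optional sampling gives $\mathbb E(A_j\mid\mathcal G_{T_j})=0$.

**Step 2: Bound the stopping levels.** For $\sigma>0$, the event $T_j\ge\sigma$ is the event $\max_{\sigma\le r\le R}|N_r|\ge2^j$. Doob's inequality and $\mathbb EN_\sigma^2\le\mathbb EM_\sigma^2$ give

$$
\sum_j4^j\,\mathbb ET_j\le\frac43\int_0^R\mathbb E\max_{\sigma\le r\le R}N_r^2\,d\sigma\le\frac{16}3\int_0^R\mathbb EM_\sigma^2\,d\sigma. \tag{B.3}
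$$

**Step 3: Establish almost orthogonality.** Let $U_j(\eta,y)=\mathbb E(A_j\mid V_\eta=y)$ and $m_j=a\,\mathbb ET_j$. Take norms with respect to $q_\eta(y)\,dy\,d\eta$. Lemma B.3 and $|U_j|\le3\cdot2^j$ imply

$$
\|U_j\|_{3/2}\le C2^jm_j^{2/3},\qquad \|U_j\|_3\le C2^jm_j^{1/3}.
$$

For $i\le j$, Hölder's inequality gives

$$
\|U_iU_j\|_1\le\|U_i\|_3\|U_j\|_{3/2}\le C2^{-(j-i)/3}(4^im_i)^{1/3}(4^jm_j)^{2/3}.
$$

The product of the last two factors is at most $4^im_i+4^jm_j$. Summing over $i\le j$ and using (B.3),

$$
\Big\|\sum_jU_j\Big\|_2^2\le C\sum_j4^jm_j\le Ca\int_0^R\mathbb EM_\sigma^2\,d\sigma .
$$

**Step 4: Bound the initial term.** By Jensen's inequality,

$$
\int_0^{aR}\mathbb E\,|\mathbb E(M_R\mid V_\eta)|^2d\eta\le aR\,\mathbb EM_R^2\le a\int_0^R\mathbb EM_\sigma^2\,d\sigma .
$$

Together with Step 3, this proves the proposition. ∎

*Proof of Theorem 1.* For positive numbers $p,q$,

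$$
p\log\frac pq-p+q=\int_0^1\frac{\lambda(p-q)^2}{(1-\lambda)p+\lambda q}\,d\lambda .
$$

Put $P^\lambda=(1-\lambda)P+\lambda Q$. Tonelli's theorem gives

$$
\mathrm{KL}(P_\sigma\|Q_\sigma)=\int_0^1\chi^2(P_\sigma\|P^\lambda_\sigma)\,\frac{d\lambda}\lambda,
$$

and the same identity holds after applying $K$.

For $0<\lambda<1$, let $X\sim P^\lambda$ and $u=dP/dP^\lambda-1$, which is bounded. The two integrands in Proposition B.4 are then $\chi^2\{(KP)_\eta\|(KP^\lambda)_\eta\}$ and $\chi^2(P_\sigma\|P^\lambda_\sigma)$. Integrating that proposition against $d\lambda/\lambda$ proves the theorem for finite $R$. Monotone convergence gives $R=\infty$. ∎

*Proof of Corollary 3.1.* Let $f:\mathcal X\to\mathbb R$ be 1-Lipschitz and put $b=\int f\,d(P-Q)$. By Hoeffding's lemma, $(f_\#Q)_\sigma$ is sub-Gaussian with variance proxy $\sigma^2+D^2/4$. The variational formula for relative entropy gives

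$$
\mathsf J(f_\#P\|f_\#Q)\ge\int_0^\infty\frac{b^2}{2(\sigma^2+D^2/4)}\,d\sigma=\frac{\pi b^2}{2D}.
$$

Apply (3.1) and take the supremum over $f$. ∎

## Appendix C. Proof of sharpness

Let $\iota(r)$ be the relative entropy of $N(0,1)$ with respect to $\frac12N(0,1)+\frac12N(r,1)$. It is the information carried by a fair bit at separation $r$. Thus $\iota(r)\asymp\min(1,r^2)$, and $\iota(r)\to\log2$ as $r\to\infty$. Scaling gives

$$
\mathsf J\{\delta_x\|\tfrac12(\delta_x+\delta_{x'})\}=c_1\|x-x'\|,\qquad c_1=\int_0^\infty\iota(1/\sigma)\,d\sigma\in(0,\infty). \tag{C.1}
$$

Applying (C.1) before and after $f$ proves Theorem 2(2).

*Proof of Theorem 2(1).* Equation (C.1) handles bounded $d$, so let $d$ be large. Draw two independent samples of size $N=\lceil e^{d/20}\rceil$ from the uniform law $\mu$ on $\{-1,1\}^d$. Let $P_+,P_-$ be their empirical laws. By Hoeffding's inequality, their supports are at distance at least $\sqrt d$, except with probability at most $N^2e^{-d/8}=o(1)$.

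Let $Y$ be a fair sign plus $N(0,\sigma^2)$ noise. For $\sigma\ge1$,

$$
b_\sigma:=\mathbb E\tanh^2(Y/\sigma^2)\le2/\sigma^2 .
$$

Independence of the sample points and of their coordinates gives

$$
\mathbb E\,\chi^2\{(P_\pm)_\sigma\|\mu_\sigma\}=\frac{(1+b_\sigma)^d-1}N\le\frac{2d}{N\sigma^2}e^{2d/\sigma^2}.
$$

The integral of the right side over $\sigma\ge10$ tends to zero as $d\to\infty$. Hence some realization has separated supports and both integrated divergences at most one.

The average of $\mathrm{KL}\{(P_\pm)_\sigma\|Q_\sigma\}$ is at most $\log2$. It is also at most the average of $\chi^2\{(P_\pm)_\sigma\|\mu_\sigma\}$, because the mixture minimizes average relative entropy. Therefore $\sum_\pm\mathsf J(P_\pm\|Q)\le C$.

Take $f(x)=\min\{\operatorname{dist}(x,\operatorname{supp}P_+),\sqrt d\}$. It sends $P_+$ to $\delta_0$ and $P_-$ to $\delta_{\sqrt d}$. Equation (C.1) completes the proof. ∎

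*Proof of Theorem 2(3).* Condition (3.3) says that $\Omega(r')/r'\le A\,\Omega(r)/r$ for $r\le r'$.

**Step 1: Sufficiency.** We may assume $A\ge1$. The function

$$
\bar\Omega(r)=\inf_{b>0}\Omega(b)(1+r/b)
$$

is concave and nondecreasing, and $\Omega/A\le\bar\Omega\le2\Omega$. Relative entropy is nonincreasing in the noise level. By the layer-cake formula, replacing $w$ by $d\bar\Omega$ therefore changes $\mathsf J^w$ by bounded factors.

The derivative of $\bar\Omega$ is a nonnegative mixture of indicators of intervals $(0,R)$, with $R\le\infty$. Theorem 1 gives $\mathsf J_R(KP\|KQ)\le C\sqrt d\,\mathsf J_R(P\|Q)$ for each $R$. Integrate this inequality over the mixture.

**Step 2: Necessity.** Take $P=\delta_0$ and $Q=\frac12(\delta_0+\delta_{re_1})$. For $0<\theta\le1$, the link

$$
K_x=\theta\,\delta_{x_1/\theta}+(1-\theta)\delta_b
$$

is 1-Lipschitz. Map noisy outputs above $b/2$ to a single symbol and let $b\to\infty$. Lower semicontinuity of relative entropy gives

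$$
\liminf_{b\to\infty}\mathrm{KL}\{(KP)_\sigma\|(KQ)_\sigma\}\ge\theta\,\iota\{r/(\theta\sigma)\}.
$$

Put $\widetilde\Omega(r)=\int\min(1,r^2/\sigma^2)\,w(d\sigma)$. Fatou's lemma and the assumed inequality give a constant $A_0\ge1$ with

$$
\widetilde\Omega(\lambda r)\le A_0\lambda\,\widetilde\Omega(r),\qquad\lambda\ge1. \tag{C.2}
$$

Splitting the integral at $\lambda r$ gives $\widetilde\Omega(r)\le\Omega(\lambda r)+\lambda^{-2}\widetilde\Omega(\lambda r)$. With $\lambda=2A_0$, inequality (C.2) yields $\widetilde\Omega(r)\le2\Omega(\lambda r)$. Consequently

$$
\Omega(\lambda r)\le\widetilde\Omega(\lambda r)\le\lambda^2\widetilde\Omega(r)\le2\lambda^2\Omega(\lambda r).
$$

Thus $\Omega\asymp\widetilde\Omega$, and (C.2) implies (3.3). ∎

## Appendix D. Proof of calibration

Write $m=d_t$, and let $\mathsf U$ be uniform on $[0,1]^m$. For $x$ in this cube, integration over the part of the cube within distance $\min(\sigma,1)$ of $x$ gives

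$$
\mathsf U_\sigma(x+\sigma g)\ge c'\min(1,\sigma^{-m})e^{-\|g\|^2}. \tag{D.1}
$$

If a law $Q$ on the cube satisfies $Q\ge\varepsilon\mathsf U$, then

$$
\ell_\sigma(Q,x)\le C'\log\frac e{\varepsilon\sigma}\quad(\sigma\le1),\qquad 
\ell_\sigma(Q,x)\le\frac m{2\sigma^2}\quad(\sigma>0). \tag{D.2}
$$

The first bound follows from (D.1), and the second from convexity. In particular, $\ell(\mathsf U,x)\le C'$.

**Lemma D.1 (Continuity in the data law).** *Let $P,P',Q$ be laws on the cube, with $Q\ge\varepsilon\mathsf U$ and $0<\varepsilon\le1$. Then*

$$
|\mathsf H(P)-\mathsf H(P')|+|\mathsf J(P\|Q)-\mathsf J(P'\|Q)|\le C'\{\varepsilon+W_1(P,P')\}\log^2(e/\varepsilon).
$$

*Proof.* Let $m^Q(y)$ be the posterior mean under $Q$ at noise level $\sigma$. Differentiation and Gaussian integration by parts give

$$
\nabla_x\ell_\sigma(Q,x)=\sigma^{-2}\{x-\mathbb E\,m^Q(x+\sigma G)\}=-\sigma^{-1}\mathbb E\{G\log Q_\sigma(x+\sigma G)\}.
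$$

On the cube, the first expression has norm at most $\sqrt m/\sigma^2$. For $\sigma\le1$, (D.1) and $Q_\sigma\le\sigma^{-m}$ bound the second by $C'\sigma^{-1}\log\{e/(\varepsilon\sigma)\}$.

Use (D.2) for $\sigma\le\varepsilon$ and these Lipschitz bounds for larger $\sigma$. This gives

$$
\Big|\int\ell(Q,x)\,(P-P')(dx)\Big|\le C'\{\varepsilon+W_1(P,P')\}\log^2(e/\varepsilon). \tag{D.3}
$$

Next put $Q'=(1-\varepsilon)P'+\varepsilon\mathsf U$. We have $\mathsf H(P)\le\int\ell(Q',x)P(dx)$, and convexity gives $\int\ell(Q',x)P'(dx)\le\mathsf H(P')+C'\varepsilon$. Apply (D.3) to $Q'$, and then exchange $P$ and $P'$. This proves the bound for $\mathsf H$. The bound for $\mathsf J$ follows from $\mathsf J(P\|Q)=\int\ell(Q,x)P(dx)-\mathsf H(P)$. ∎

*Proof of Theorem 3.*

**Step 1: An exact link.** Let $\mathcal D'(h)$ be the deficiency of the laws $KP_{s,z}$ under $\pi_t$. The velocity of $K\bar P_{s,h(z)}$ uses the context only through $h$. Hence Theorem 1 gives

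$$
\mathcal D'(h)\le\int\mathsf J(KP_{s,z}\|K\bar P_{s,h(z)})\,\pi_t(dz)\le C\,\Gamma L\sqrt k\;\mathcal D_s(h).
$$

**Step 2: Link discrepancy.** By convexity of $W_1$, the two response laws conditional on $H$ are also within mean distance $\delta(K)$. Apply Lemma D.1 to both terms involving $\mathsf H$ in (2.1). This gives

$$
|\mathcal D_t(h)-\mathcal D'(h)|\le C'\{\varepsilon+\delta(K)\}\log^2(e/\varepsilon).
$$

Take $\varepsilon=\min\{1,\delta(K)\}$, or let $\varepsilon\downarrow0$ if $\delta(K)=0$. This proves part 1.

**Step 3: A nonlinear relation.** Let $Z,Z'\sim\pi_s$ be conditionally independent given their common representation $H$. Use the velocity of $\mathbb E(P_{t,Z'}\mid H)$ as the comparator. Convexity gives

$$
\mathcal D_t(h)\le\Gamma\,\mathbb E\,\mathsf J(P_{t,Z}\|P_{t,Z'})
\le4\Gamma L_1^2\,\mathbb E\,W_1^2(P_{s,Z},\bar P_{s,H}).
$$

Corollary 3.1 proves part 2. ∎

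## Appendix E. Proofs for frozen estimation

### E.1 Domination by a probability law

**Lemma E.1 (Coherent domination).** *Let $\mathcal X$ be compact, and let $z$ range over a standard Borel space. Suppose $\Lambda(z,x)$ is finite, Borel in $z$, and continuous in $x\in\mathcal X$. Suppose also that $\int\Lambda(z,x)P(dx)\ge\mathsf H(P)$ for all $z$ and all finitely supported $P$. Then there is a Borel kernel $Q_z$ on $\mathcal X$ with $\ell(Q_z,x)\le\Lambda(z,x)$ for all $z,x$.*

*Proof.* The function $\ell(Q,x)$ is jointly lower semicontinuous, by Fatou's lemma and lower semicontinuity of relative entropy.

Fix $z$ and points $x_1,\dots,x_N$. For $p$ in the probability simplex, put $Q^p=\sum_ip_i\delta_{x_i}$. The sets

$$
E_i=\{p:\ell(Q^p,x_i)\le\Lambda(z,x_i)\}
$$

are closed. Moreover,

$$
\sum_{i:p_i>0}p_i\,\ell(Q^p,x_i)=\mathsf H(Q^p)\le\sum_ip_i\Lambda(z,x_i).
$$

Thus every $p$ belongs to some $E_i$ with $p_i>0$. The Knaster–Kuratowski–Mazurkiewicz lemma states that closed sets with this property have a common point.

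The laws on $\mathcal X$ form a compact space. Hence some law satisfies the required inequalities on a fixed countable dense subset of $\mathcal X$. The set of such pairs $(z,Q)$ is Borel and has nonempty compact sections. Every such set has a Borel selector (Kechris, 1995, Theorem 18.18). Lower semicontinuity of $\ell$ and continuity of $\Lambda$ extend the inequalities to all $x$. ∎

*Proof of Proposition 4.1.* Put $\Lambda(z,x)=\ell\{F_s(\cdot,z,\cdot),x\}$. At time $\tau<1$, its integrand is

$$
\int\Big\|F_s(y,z,\tau)-\frac{x-y}{1-\tau}\Big\|^2\varphi_{1-\tau}(y-\tau x)\,dy .
$$

This is continuous in $x$. For each $z$, linear growth bounds it uniformly in $x$ and $\tau$. Thus $\Lambda$ is continuous in $x$. The remaining condition of Lemma E.1 is nonnegativity of excess risk. ∎

### E.2 Aggregation over a range of noise levels

Write $d=d_s$ and $m=d_t$. For an interval $I$ bounded away from zero, put

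$$b_\sigma=1-e^{-m/\sigma^2},\qquad \beta_I=\int_Ib_\sigma\,d\sigma .
$$

**Lemma E.2 (Progressive mixtures).** *Given kernels $R^1,\dots,R^M$ with responses in $[0,1]^m$ and $n$ target observations, there is a data-dependent mixture $\widehat R$ such that, for a fresh target pair $(Z,X)$,*

$$
\mathbb E\,\ell_I(\widehat R_Z,X)\le\min_j\mathbb E\,\ell_I(R^j_Z,X)+\frac{\beta_I\log M}{n+1}.
$$

*Proof.* Fix $x$ in the cube and a noise level $\sigma$. Let $\mathbb E_x$ denote integration against $\varphi_\sigma(\cdot-x)$. At an interior point of a segment between laws $Q,Q'$, let $q$ be the smoothed density. Put

$$
g=(Q'_\sigma-Q_\sigma)/q,\qquad \zeta=q/\varphi_\sigma(\cdot-x).
$$

The first two derivatives of $\ell_\sigma$ along the segment are $-\mathbb E_xg$ and $\mathbb E_xg^2$. We have $\mathbb E_x\zeta=1$, $\mathbb E_x(g\zeta)=0$, and $\mathbb E_x\zeta^2\le e^{m/\sigma^2}$. Therefore

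$$
(\mathbb E_xg)^2=\Big[\mathbb E_x\Big\{g\Big(1-\frac\zeta{\mathbb E_x\zeta^2}\Big)\Big\}\Big]^2\le b_\sigma\,\mathbb E_xg^2 .
$$

Thus $Q\mapsto\exp\{-\ell_\sigma(Q,x)/b_\sigma\}$ is concave. For $\bar Q=\sum_jw_jQ^j$, Jensen's inequality with the probability density $b_\sigma/\beta_I$ on $I$ now gives

$$
\sum_jw_j\exp\big[\{\ell_I(\bar Q,x)-\ell_I(Q^j,x)\}/\beta_I\big]\le1. \tag{E.1}
$$

For $0\le i\le n$, let $\bar R^i$ be the mixture with weights proportional to

$$
\exp\Big\{-\beta_I^{-1}\sum_{l\le i}\ell_I(R^j_{Z_l},X_l)\Big\}.
$$

Append an independent observation with index $n+1$. Taking logarithms in (E.1) and telescoping gives

$$
\sum_{i=0}^n\ell_I(\bar R^i_{Z_{i+1}},X_{i+1})\le\min_j\sum_{l=1}^{n+1}\ell_I(R^j_{Z_l},X_l)+\beta_I\log M .
$$

Take expectations and use convexity with $\widehat R=(n+1)^{-1}\sum_{i=0}^n\bar R^i$. ∎

### E.3 The upper bound in Theorem 4

Choose $\varepsilon=2^{-J}$ with $\frac12n^{-1/(d+m)}<\varepsilon\le n^{-1/(d+m)}$. Let $Q_z$ be the kernel from Proposition 4.1.

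**Step 1: Construct a comparator.** Let $\Pi$ replace each coordinate $x_i$ by $\varepsilon\lfloor x_i/\varepsilon+U_i\rfloor$, where the $U_i$ are independent and uniform on $[0,1)$. Coupling with the same $U_i$ shows that $\Pi$ is a $\sqrt d$-Lipschitz link. It moves points by at most $\sqrt d\,\varepsilon$, and its range is a grid of size at most $(2/\varepsilon)^d$.

For any family $\mu=(\mu_a)$ of laws on $[0,1]^m$ indexed by this grid, define

$$
R^\mu_z=(1-\varepsilon)\sum_a(\Pi Q_z)(\{a\})\,\mu_a+\varepsilon\mathsf U. \tag{E.2}
$$

Let $R^*$ correspond to $\mu_a=K_a$. Convexity and Theorem 1, applied to $K\Pi$, give

$$
\mathsf J(K\Pi P_{s,z}\|R_z^*)\le C'L\,\mathsf J(P_{s,z}\|Q_z)+C'\varepsilon .
$$

The mean $W_1$ distance from $P_{t,z}$ to $K\Pi P_{s,z}$ is at most $\delta(K)+L\sqrt d\,\varepsilon$. Lemma D.1 and Proposition 4.1 therefore yield

$$
\int\mathsf J(P_{t,z}\|R^*_z)\,\pi_t(dz)\le C'\big[\Gamma L\,\mathcal E_s(F_s)+\{\delta(K)+(1+L)\varepsilon\}\log^2(en)\big]. \tag{E.3}
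$$

**Step 2: Build a dictionary at each scale.** Put $I_0=(1,1/\varepsilon]$ and $I_i=(2^{-i},2^{1-i}]$ for $1\le i\le J$. For $0\le i\le J$, there is a finite set $\mathcal N_i$ of laws on the cube with

$$
\log|\mathcal N_i|\le C'2^{im}\log^{m+1}(en),
$$

such that every law $\nu$ on the cube has some $\widetilde\nu\in\mathcal N_i$ satisfying

$$
\|\nu_\sigma-\widetilde\nu_\sigma\|_\infty\le\varepsilon^{m+9},\qquad\sigma\ge2^{-i}. \tag{E.4}
$$

To see this, divide the cube into $2^{im}$ cells of side $\sigma=2^{-i}$. On each cell, expand $x\mapsto\varphi_\sigma(y-x)$ to degree $N-1$. Fourier inversion bounds the order-$N$ directional derivatives of $\varphi_1$ by $C'\sqrt{N!}$. The remainder is thus at most $C'\varepsilon^{-m}m^{N/2}/\sqrt{N!}$, uniformly in $y$. Some $N\le C'\log(en)$ makes this smaller than $\varepsilon^{m+9}/4$.

The integrated polynomials depend on at most $2^{im}N^m$ rescaled local moments. These lie in $[-1,1]$ and have coefficients bounded by $C'\varepsilon^{-m}$. Round them to a mesh $c'\varepsilon^{C'}$, and choose one law from each nonempty class. This proves (E.4) at $\sigma=2^{-i}$. Further convolution proves it for larger $\sigma$.

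The dictionary for $I_i$ consists of the kernels (E.2) with every $\mu_a\in\mathcal N_i$. It contains a kernel $\widetilde R$ whose smoothed densities are within $\varepsilon^{m+9}$ of those of $R^*$. For $\sigma\in I_i$, (D.1) gives

$$
\ell_\sigma(\widetilde R_z,x)-\ell_\sigma(R^*_z,x)\le\mathbb E\log\big(1+C'\varepsilon^8e^{\|G\|^2}\big)\le C'\varepsilon^2. \tag{E.5}
$$

The last step uses $\log(1+u)\le4u^{1/4}$. The intervals have total length at most $1/\varepsilon$, so these errors integrate to at most $C'\varepsilon$.

**Step 3: Aggregate at each scale.** Apply Lemma E.2 to the dictionary for $I_i$, and call the result $\widehat R^i$. Since $\beta_{I_i}\le C'2^{-i}$, the remainders sum to at most

$$
\frac{C'}n\,\varepsilon^{-d}\log^{m+1}(en)\sum_{i=0}^J2^{i(m-1)}\le C'\varepsilon\log^{m+2}(en). \tag{E.6}
$$

**Step 4: Combine the scales into one generator.** Let $I_*=(0,\varepsilon]\cup(1/\varepsilon,\infty)$ and

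$$
\Lambda(z,x)=\ell_{I_*}(\mathsf U,x)+\sum_{i=0}^J\ell_{I_i}(\widehat R^i_z,x).
$$

By (D.2), the first term is at most $C'\varepsilon\log(en)$, and $\Lambda$ is continuous in $x$. At each noise level, the $P$-average of $\ell_\sigma(Q,\cdot)$ is minimized by $Q=P$. Hence $\int\Lambda(z,x)P(dx)\ge\mathsf H(P)$ for every $P$.

Apply Lemma E.1, including the sample in its parameter. It gives a kernel $\widehat Q_z$ with $\ell(\widehat Q_z,x)\le\Lambda(z,x)$. Equations (E.5) and (E.6) imply

$$
\mathbb E\,\mathcal E_t(\widehat F)\le\int\mathsf J(P_{t,z}\|R^*_z)\,\pi_t(dz)+C'\varepsilon\log^{m+2}(en).
$$

Together with (E.3), this proves (4.1). Corollary 3.1 gives the Wasserstein bound. The link $K$ was used only to analyze the comparator. ∎

### E.4 The lower bound in Theorem 4

Let $Z$ be uniform on $[0,1]^d$ and $X_s=Z$. Put $\varepsilon=1/\lceil(2n)^{1/(d+m)}\rceil$. Partition the source cube into cells $A$ and the target cube into cells $B$, all of side $\varepsilon$. Let $c_B$ be the center of $B$, and let $\psi(z)$ be half the distance from $z$ to the boundary of its cell.

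For independent fair signs $\xi_{A,B}$, define

$$
K_z=\varepsilon^m\sum_B\delta_{c_B+\xi_{A,B}\psi(z)e_1},\qquad z\in A .
$$

Every such link is 1-Lipschitz, because $\psi$ vanishes on cell boundaries.

Consider a fresh target pair $(Z,X)$ with cells $(A,B)$. Let $\mathcal O$ consist of $Z$ and the target sample. Apply (2.1) with full context $(\xi,\mathcal O)$ and reduced context $\mathcal O$. Every estimator has Bayes risk at least

$$
\int_0^\infty I(\xi;X+\sigma G\mid\mathcal O)\,d\sigma .
$$

Put $Y=X+b\varepsilon G$ for $b>0$. The cell $B$ is independent of $(\xi,\mathcal O)$. Given $(Z,B)$, the pair $(A,B)$ is absent from the sample with probability at least $1-n\varepsilon^{d+m}\ge1/2$. Its sign then remains fair. With $\operatorname{Ent}$ denoting Shannon entropy,

$$
\begin{aligned}
I(\xi;Y\mid\mathcal O)&\ge I(\xi;Y\mid B,\mathcal O)-\operatorname{Ent}(B\mid Y)\\
&\ge\tfrac12\,\mathbb E\,\iota\{2\psi(Z)/(b\varepsilon)\}-\operatorname{Ent}(B\mid Y).
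\end{aligned}
$$

The law of $\psi(Z)/\varepsilon$ does not depend on $\varepsilon$. The first term therefore tends to $\frac12\log2$ as $b\downarrow0$, uniformly in $n$.

The point $X$ is at distance at least $\varepsilon/4$ from the boundary of $B$. Hence the integer offset between $B$ and the grid cell containing $Y$ has second moment at most $C'b^2$. Its entropy tends to zero uniformly in $n$, and it bounds $\operatorname{Ent}(B\mid Y)$.

For some $b>0$ depending only on $d,m$, the information is therefore at least $1/4$. Information is nonincreasing in the noise level, so the Bayes risk is at least $b\varepsilon/4$. This proves (4.2). ∎

## References

Aishwarya, G. and Li, D. (2025). The Kneser–Poulsen phenomena for entropy. *International Mathematics Research Notices*.

Benton, J., Deligiannidis, G. and Doucet, A. (2024). Error bounds for flow matching methods. *Transactions on Machine Learning Research*.

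Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Annals of Statistics* 29.

Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory* 51.

Huang, Y. and Huang, J. (2026). Knowledge transfer for conditional flow matching: Frozen estimation and adaptation. arXiv:2611.15150.

Juditsky, A., Rigollet, P. and Tsybakov, A. B. (2008). Learning by mirror averaging. *Annals of Statistics* 36.

Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

Kingma, D. P. and Gao, R. (2023). Understanding diffusion objectives as the ELBO with simple data augmentation. *NeurIPS*.

Lee, J. D., Lei, Q., Saunshi, N. and Zhuo, J. (2021). Predicting what you already know helps: Provable self-supervised learning. *NeurIPS*.

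Lipman, Y., Chen, R. T. Q., Ben-Hamu, H., Nickel, M. and Le, M. (2023). Flow matching for generative modeling. *ICLR*.

Nishiyama, T. and Sason, I. (2020). On relations between the relative entropy and χ²-divergence, generalizations and applications. *Entropy* 22.

Oko, K., Akiyama, S. and Suzuki, T. (2023). Diffusion models are minimax optimal distribution estimators. *ICML*.

Oko, K., Lin, L., Cai, Y. and Mei, S. (2025). A statistical theory of contrastive pre-training and multimodal generative AI. Preprint.

Predd, J. B., Seiringer, R., Lieb, E. H., Osherson, D. N., Poor, H. V. and Kulkarni, S. R. (2009). Probabilistic coherence and proper scoring rules. *IEEE Transactions on Information Theory* 55.

Tian, X. and Shen, X. (2024). Enhancing accuracy in generative models via knowledge transfer. Preprint.

Tripuraneni, N., Jordan, M. I. and Jin, C. (2020). On the theory of transfer learning: The importance of task diversity. *NeurIPS*.

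Verdú, S. (2010). Mismatched estimation and relative entropy. *IEEE Transactions on Information Theory* 56.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

Weisz, F. (1994). *Martingale Hardy Spaces and Their Applications in Fourier Analysis*. Springer.

Xu, Z. and Tewari, A. (2021). Representation learning beyond linear prediction functions. *NeurIPS*.
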